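# A Two-Thirds Law for the Flow-Based Bounds on Optimal Caching under Independent Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

The flow-based offline optimal (FOO) of Berger, Beckmann and Harchol-Balter brackets the optimal miss ratio with variable object sizes (OPT) between a fractional solution and its rounding. The bracket is known to close under independent requests. But how wide is it, and where in it does OPT lie?

We answer both questions, in expectation, as the number of objects $M$ grows. We assume independent Poisson requests, popularities of order at least $1/M$, and a cache that holds a constant fraction of all bytes. Sizes are i.i.d., with a bounded-variation density on a compact subset of $(0,\infty)$. The expected trace length lies between $M^2$ and a fixed power of $M$, and FOO breaks ties lexicographically.

FOO's gap in miss ratio is then asymptotic to $4\xi\,(\beta/\sigma M)^{2/3}$. Here $\beta$ and $\sigma$ are explicit averages over the workload, and $\xi=0.26355\ldots$ is the variance of Chernoff's distribution. The cached fractions of split objects are asymptotically uniform. OPT lies at the bottom of the bracket, and we determine its miss ratio through order $M^{-2/3}$. The sorting bound PFOO-L turns out to be asymptotically at most $3/2$ times as far from OPT as FOO's upper bound, and closer than that bound when the cache is large.

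## 1 Introduction

Offline bounds tell cache designers how much is left to gain. With variable object sizes OPT is NP-hard [2], so Berger et al. [1] bound it using min-cost flow. The flow may cache fractions of objects, which gives a lower bound, FOO-L. Discarding the fractions gives an upper bound, FOO-U. A cheaper lower bound, PFOO-L, sorts requests by size times reuse distance and enforces the capacity only on average.

### 1.1 The problem: How often does FOO split an object?

The main theorem of [1] shows that FOO's gap in miss ratio vanishes under independent requests. It gives no rate, and one error term in its proof decays only as $1/\log\log$ of the number of cached objects. The measured gaps are far smaller, at most $0.0005$ on CDN and web application traces. The evaluation in [1] places OPT at the midpoint of FOO's bounds.

*What fraction of FOO's decisions are fractional, what values do they take, and how much of the resulting gap is due to OPT itself?*

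### 1.2 Our approach: Reading the dual as a clock

The dual of FOO's flow problem is a clock that ticks only when the cache is full. FOO caches an object when its size times its reuse time, measured on this clock, is below a threshold. We show that the clock is locally the slope of the convex minorant of a Brownian motion plus a parabola.

This limit describes the cache only on the scale of $M^{1/3}$ objects, which is too coarse to see whether a single object is split. We bridge the two scales by resampling the trace in a way that shifts one decision variable by a known amount.

### 1.3 Summary of results

Our assumptions are those in the abstract, stated formally in Section 5.1. They include uniform popularities and Zipf popularities with exponent below one. Let $\Delta=(\beta/\sigma M)^{2/3}$. Table 1 lists the expected miss ratios, where $\mu$ and $\chi\in(0,1)$ are also explicit.

| Quantity | Expected miss ratio, up to $o(M^{-2/3})$ |
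|---|---|
| PFOO-L | $\mu$ |
| FOO-L | $\mu+6\xi\chi\Delta$ |
| OPT | $\mu+6\xi\chi\Delta$ |
| FOO-U | $\mu+6\xi\chi\Delta+4\xi\Delta$ |

*Table 1: The three bounds and OPT under Assumptions 1–3.*

### 1.4 Contributions

Under these assumptions, we contribute the following.

- We find the exact asymptotics of FOO's gap, of the number of fractional decisions, and of their distribution (Section 5).
- We give a two-term expansion of the expected value of OPT. A polynomial-time rounding comes within $O(M^{-5/6})$ of it in expected miss ratio (Section 6).
- We show that PFOO-L and FOO-U have errors of the same order, and we compute their ratio (Section 6).

## 2 Background and Motivation

### 2.1 Prior analyses do not resolve FOO's gap

On arbitrary traces, OPT can be approximated within a factor of four [3]. On random traces with equal sizes, Knuth [4] studied the optimal policy, and Kumar et al. [5] bound its cost through an entropy of the popularities. For equal sizes and unequal costs, Chawla and Christou [6] determine the optimum within a constant factor by imposing the capacity only on average. FOO has also been extended to monetary costs [7].

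Average-capacity optima go back to VMIN [8] and its variable-size extension [9]. Our first-order term $\mu$ is the miss ratio of their threshold policy, and it plays the role for OPT that Fagin's approximation [10] plays for LRU. We know of no earlier result that gives the order of FOO's gap or the second-order constant of OPT.

### 2.2 Cube-root laws are well understood in statistics

Let $B$ be a two-sided Brownian motion. *Chernoff's distribution* is the law of $V=\arg\max_y(B(y)-y^2)$. It governs isotonic regression and the maxima of random walks with curved means [11, 12]. We use two results of Groeneboom:

$$\mathbb P(|V|>y)=e^{-\Omega(y^3)}\ \text{ as }y\to\infty,\qquad \mathbb E\max_y\,(B(y)-y^2)=3\xi,\quad\text{where }\xi=\mathbb EV^2. \tag{1}$$

These are [11, Corollary 3.4] and [13, Lemma 2.4].

Meyer and Woodroofe [14] use Stein's identity to express the number of pieces of an isotonic regression as a covariance. Theorem 4 applies this idea to a discrete flow problem. We also borrow bracketing from empirical process theory, improvement of flatness from elliptic regularity theory, and randomized rounding with repairs from interval packing [15].

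## 3 The Optimal Cache Keeps Its Own Clock

This section gives intuition only. Sections 4–6 and the appendix contain the proofs.

Scale time so that $M$ requests arrive per unit. Suppose the cache keeps an object whenever its size times its reuse time is below a threshold $\theta$. Its load then fluctuates locally like a Brownian motion with variance $\sigma^2M$ per unit time, and it often overflows.

FOO avoids overflow by adjusting its clock. If the clock is ahead by $\psi$ at time $t$, intervals that start at $t$ look shorter and intervals that end at $t$ look longer. The load gains a drift $2M\beta\psi$. Because sizes vary continuously, the other endpoints of these intervals are spread out, and the clock's errors there average out.

Between ticks, $\psi$ falls at unit rate. The free space is therefore a Brownian motion plus a parabola $M\beta y^2$, and the two terms balance on the time scale $\kappa=(\sigma^2/\beta^2M)^{1/3}$. The free space is nonnegative and vanishes at every tick. These conditions describe a greatest convex minorant whose vertices are the ticks.

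That minorant has $8\xi$ vertices per unit of rescaled time [13]. A nondegenerate basic solution has one fractional variable per tight constraint, so we expect $8\xi/\kappa$ fractional decisions per unit time. Our proof reaches this number without counting vertices.

## 4 Formal Definition of the Bounds and the Clock

### 4.1 Notation and definitions

Requests occur at distinct times in $[0,T]$. An *interval* $i=[t_i,\ell_i)$ joins two consecutive requests to one object. It has length $L_i$ and size $s_i$. With capacity $C$, the flow problem of [1] is the linear program

$$\text{FOO-L}=\min\sum_i(1-x_i)\quad\text{subject to}\quad X(t):=\sum_{i\ni t}s_ix_i\le C\ \ \forall t,\qquad 0\le x_i\le1. \tag{2}$$

OPT is the value of (2) with $x_i\in\{0,1\}$. From now on, $x$ is the lexicographically largest optimal solution of (2), with intervals ordered by start time. Then $\text{FOO-U}=\#\{i:x_i<1\}$.

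Let $n(t)$ count the requests in $[0,t]$. PFOO-L caches intervals in increasing order of $s_i(n(\ell_i)-n(t_i))$, up to a total of $Cn(T)$, and counts the remaining intervals as misses.

### 4.2 The dual clock

Given $\theta>0$, put $\tau_i=\theta/s_i$, and let $S=C-X$ be the free space. An optimal dual solution of (2) assigns a price to each gap between successive requests. Let $u$ be the right-continuous step function that jumps by $\theta$ times this price in the middle of the gap. Complementary slackness gives

$$x_i=\begin{cases}1&\text{if }u(\ell_i)-u(t_i)<\tau_i,\\0&\text{if }u(\ell_i)-u(t_i)>\tau_i,\end{cases}\qquad S=0\text{ at every jump of }u. \tag{3}$$

We compare $x$ with the threshold policy $x_i^0=\mathbf 1[L_i<\tau_i]$. Define

$$\varphi(t)=u(t)-t,\qquad Z(t)=\sum_{i\ni t}s_ix_i^0-C,\qquad Y(t)=\sum_{i\ni t}s_i(x_i-x_i^0).$$

Thus $S=-Z-Y$.

## 5 FOO's Gap Obeys a Two-Thirds Law

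### 5.1 Main results and assumptions

**Assumption 1 (Independence).** The $M$ objects are requested by independent Poisson processes with rates $r_k\ge r_{\min}>0$, where $\sum_kr_k=M$.

This is the independent reference model with popularities $r_k/M$ and a Poisson number of requests.

**Assumption 2 (Sizes).** Sizes are i.i.d. and independent of the requests. Their density is fixed, has bounded variation, and is supported in $[s_{\min},s_{\max}]\subset(0,\infty)$.

**Assumption 3 (Scaling).** The capacity is $C=\rho M$ for a fixed $0<\rho<\mathbb Es$. The expected trace length $N=MT$ is at least $M^2$ and at most a fixed power of $M$.

Write $\langle F\rangle=M^{-1}\sum_k\mathbb EF(r_k,s)$ and $\tau=\theta/s$. We choose $\theta$ so that the threshold policy has mean load $C$:

$$\big\langle s\,(1-(1+r\tau)e^{-r\tau})\big\rangle=\rho .$$

The constants in our results are

$$\mu=\langle re^{-r\tau}\rangle,\qquad \beta=\langle sr^2e^{-r\tau}\rangle,\qquad \sigma^2=2\langle s^2re^{-r\tau}(1-e^{-r\tau})\rangle,$$

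$$\Delta=\Big(\frac{\beta}{\sigma M}\Big)^{2/3},\qquad \chi=\frac{\sigma^2}{2\theta\beta}.$$

The threshold $\theta$ is at least $\rho$, and it is bounded above because $r_k\ge r_{\min}$. At least half of the objects have $r_k\le2$. Hence $\theta$, $\beta$ and $\sigma$ stay bounded away from zero and infinity.

**Theorem 1 (FOO's gap).** *Under Assumptions 1–3, let $f$ be a function of bounded variation on $[0,1]$ with $f(0)=f(1)=0$. As $M\to\infty$, the lexicographic optimum $x$ satisfies*

$$\mathbb E\sum_if(x_i)=\Big(8\xi\int_0^1f+o(1)\Big)N\Delta .$$

*In particular, the expected number of fractional decisions is $(8\xi+o(1))N\Delta$, and*

$$\boxed{\ \mathbb E[\text{FOO-U}-\text{FOO-L}]=(4\xi+o(1))\,N\Delta .\ }$$

**Theorem 2 (The location of OPT).** *Under Assumptions 1–3, as $M\to\infty$:*

1. $\mathbb E[\text{FOO-L}]/N=\mu+(6\xi\chi+o(1))\Delta$;
2. $\mathbb E[\text{OPT}-\text{FOO-L}]/N=O(M^{-5/6})$;
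3. $\mathbb E[\text{PFOO-L}]/N=\mu+o(\Delta)$.

**Conventions.** Constants in $O$, $\lesssim$ and $\asymp$ depend only on the fixed parameters of the assumptions and on $f$. The notation $\tilde O$ also hides powers of $\log M$. An event holds *w.h.p.* if it fails with probability $O(M^{-a})$ for every $a$. Such failures do not affect our expectations, since all the variables involved have polynomially bounded second moments.

Let $[\tau_-,\tau_+]=[\theta/s_{\max},\theta/s_{\min}]$, and set

$$\kappa=\frac1{M\Delta}\asymp M^{-1/3},\qquad \nu=M\beta\kappa^2=\sigma\sqrt{M\kappa},\qquad\delta=M^{-1/3}\log M,\qquad\gamma=\frac1{250}.$$

Here $\kappa$ is the local unit of time and $\nu$ is the local unit of load. The *bulk* is $[\log^2M,\,T-\log^2M]$. The expected number of requests outside it is $O(M\log^2M)=o(NM^{-5/6})$.

### 5.2 The clock stays close to real time

Let $p$ be the density of $\tau$, and let $g(L)=\langle r^2e^{-rL}\rangle$. Intervals with start $a$, length $L$ and threshold $\tau$ have intensity

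$$Mg(L)p(\tau)\,da\,dL\,d\tau. \tag{4}$$

On compact subsets of $(0,\infty)$, the function $g$ is Lipschitz and $g\asymp1$.

We use Bernstein's inequality in the following form. Consider a sum of independent bounded terms whose probabilities of being nonzero add up to at most $P$. With probability at least $1-2e^{-q}$, its deviation from its mean is

$$O\big(\sqrt{Pq}+q\big). \tag{5}$$

**Lemma 1 (Concentration).** *W.h.p., for all $t<t'\le t+1$ in $[\tau_+,T-\tau_+]$,*

$$|Z(t)|\lesssim\sqrt M\log M,\qquad |Z(t')-Z(t)|\lesssim\sqrt{M(t'-t)}\,\log M+\log^2M .$$

*Also, for all $\omega\in[\delta,\tau_-/2]$, the intervals with $|L-\tau|\le\omega$ have $O(M\omega(t'-t)+\log^2M)$ endpoints in $[t,t']$.*

*Proof.* Each quantity is a sum of independent bounded contributions of the objects. We have $\mathbb EZ(t)=0$, and (4) bounds the mean of the count. Apply (5) with $q=\log^2M$ to dyadic $\omega$ and to times in a grid of mesh $1/M$. W.h.p. each grid cell contains $O(\log^2M)$ requests, which extends the bounds to all times. ∎

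**Theorem 3 (The clock is flat).** *There is a constant $D\ge\max(1,2\tau_+)$ such that w.h.p. $x_i=0$ whenever $L_i\ge D$. Moreover, w.h.p., for every $t$ at distance at least $\frac12\log^2M$ from $0$ and $T$, the function $\varphi$ oscillates by at most $\delta$ on $[t-D,t+D]$, and $S(t)\lesssim M\delta^2$.*

The proof is in Appendix A.1.

Call an interval *marginal* if it starts in the bulk and its *margin* $m=\tau-L$ satisfies $|m|\le\delta$. By Theorem 3, w.h.p. every other interval that starts in the bulk has $x_i=x_i^0$.

Let $N^*\asymp N\delta$ be the expected number of marginal intervals. Define the law $\mathbb P^*$ of a trace together with a *typical marginal interval* $e=[t,\ell)$ by

$$N^*\,\mathbb E^*[F]=\mathbb E\sum_{e\text{ marginal}}F(\text{trace},e).$$

Given the object, endpoints and size $s$ of $e$, the other objects keep their original law. Events that hold w.h.p. also do so under $\mathbb P^*$. By (4), every $F\ge0$ satisfies

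$$N^*\,\mathbb E^*[sF(m)]=(1+O(\delta))\,N\beta\int_{-\delta}^{\delta}F . \tag{6}$$

### 5.3 Fractional decisions are counted by a covariance

We now find randomness in the trace that competes for exactly the same cache space as $e$. Let $w\le w^*:=M^{-1/3-\gamma}$, and define

$$W_1=[t-w,t+w],\qquad W_2=[\ell-w,\ell+w],\qquad I=[t-3\tau_+,\ell+w].$$

**Definition 1 (Flexible objects).** Consider an object $j$ with $r_j\le2$, other than the object of $e$. Suppose its first request in $I$ is at a time $a\in W_1\cup W_2$, and $[a,\ell+w]$ contains no stretch of length $\tau_-/4$ without a request to $j$. This event has density at least a small constant $c_0$ in $a$. Thin it with an independent coin so that the density is exactly $c_0$. The object is *flexible* if the thinned event occurs and $j$ is also requested in $(\ell+w,\ell+w+\tau_-/4)$.

For a flexible object, let $\epsilon_j=1$ if $a\in W_1$ and $\epsilon_j=-1$ if $a\in W_2$. Put

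$$A=\tfrac12\sum_{j\text{ flexible}}\epsilon_js_j .$$

Let $\mathcal F_w$ record $e$, all sizes, the set of flexible objects, and all requests except those of flexible objects within $I$. Given $\mathcal F_w$, the signs are independent and uniform. If $Mw\ge\log^2M$, then w.h.p. there are $\Theta(Mw)$ flexible objects.

Modify (2) in two ways. First, for each flexible object, fix to $0$ the interval containing the left end of $I$, if there is one, and fix to $1$ its other intervals that meet $I$. Second, delete the constraints at times in $W_1\cup W_2$. The modified program is feasible w.h.p. Let $x^{(w)}$ be the value of $e$'s variable in its lexicographic optimum.

**Lemma 2 (Flexible objects shift one decision).** *There is an $\mathcal F_w$-measurable $z^*$ such that w.h.p.*

$$x^{(w)}=\min\{1,\max\{0,(z^*-A)/s\}\}. \tag{7}$$

*Moreover, w.h.p., $x^{(w)}=x_e$ whenever $S>0$ throughout $W_1\cup W_2$.*

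*Proof.* Given $\mathcal F_w$, the modified program depends on the remaining randomness only through $A$. This is added to the load at the times strictly between $W_1$ and $W_2$, which are exactly the remaining constraints that contain $e$.

Substitute $z=sx_e+A$. Up to a constant in the objective, $A$ now appears only in the restriction $z\in[A,A+s]$. Let $z^*$ be the optimal $z$ when this restriction is relaxed to $|z|\le Ms_{\max}$. Moving any other feasible point toward the relaxed optimum improves it, either in objective value or lexicographically. So the restricted optimum has $z$ equal to the point of $[A,A+s]$ nearest to $z^*$. This is (7).

The intervals fixed to $0$ are longer than $2\tau_+$, and those fixed to $1$ are shorter than $\tau_-/2$. By Theorem 3, $x$ agrees with these values. If $S>0$ on both windows, the deleted constraints are slack at $x$. By convexity, $x$ then remains optimal. ∎

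We need two estimates, proved in Appendices A.2 and A.3.

**Lemma 3 (The cache is rarely full near $e$'s endpoints).** *For $\log^2M/M\le w\le w^*$ there is an event $\mathcal N_w\in\mathcal F_w\cap\mathcal F_{w/2}$ with $\mathbb P^*(\mathcal N_w)=\tilde O(wM^{1/3})$. W.h.p., if $\mathcal N_w$ does not occur, then $S>0$ on $W_1\cup W_2$.*

**Lemma 4 (Local limit).** *Let $w=w^*$ and $\alpha^2=\operatorname{Var}(A\mid e)\asymp M^{2/3-\gamma}$. W.h.p.,*

$$\mathbb E^*[f(x^{(w)})\mid\mathcal F_w]=-\frac{s\int f}{\alpha^2}\,\mathbb E^*[x^{(w)}A\mid\mathcal F_w]+\tilde O(\alpha^{-2}).$$

**Theorem 4 (Covariance formula).** *With $A$ and $\alpha$ taken at $w=w^*$,*

$$\mathbb E^*f(x_e)=-\Big(\int f\Big)\,\mathbb E^*\Big[s\,(x_e-x_e^0)\frac{A}{\alpha^2}\Big]+\tilde O(M^{-1/3-\gamma/2}).$$

The main term is of order about $M^{-1/3}$, much smaller than our bound on $\mathbb P^*(\mathcal N_{w^*})$. The proof therefore passes from $x_e$ to $x^{(w^*)}$ one scale at a time.

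*Proof.* Outside $\mathcal N_w$, w.h.p. both $x^{(w)}$ and $x^{(w/2)}$ equal $x_e$. By (7), each of them is fractional only if its signed sum falls in a given window of length $s$. The Erdős–Littlewood–Offord inequality [16] says that a sum of $n$ randomly signed terms, each of size at least a constant, falls in a window of bounded length with probability $O(n^{-1/2})$. Since $\mathcal N_w$ is measurable at both scales,

$$\big|\mathbb E^*f(x^{(w)})-\mathbb E^*f(x^{(w/2)})\big|=\tilde O\Big(\frac{wM^{1/3}}{\sqrt{Mw}}\Big)=\tilde O\big(\sqrt{Mw}\,M^{-2/3}\big).$$

Halve $w$ repeatedly, from $w^*$ down to a scale with $Mw\in[\log^2M,2\log^2M)$. At that scale, $x^{(w)}=x_e$ except with probability $\tilde O(M^{-2/3})$. Summing the errors gives

$$\mathbb E^*f(x_e)=\mathbb E^*f(x^{(w^*)})+\tilde O(M^{-1/3-\gamma/2}).$$

Now apply Lemma 4. We may subtract $x_e^0$ from $x^{(w^*)}$, because $\mathbb E^*[A\mid\mathcal F_{w^*}]=0$. Finally, $|A|\le\alpha\log M$ w.h.p., and $\mathbb P^*(\mathcal N_{w^*})=\tilde O(M^{-\gamma})$. So replacing $x^{(w^*)}$ by $x_e$ in the covariance costs $\tilde O(M^{-\gamma}/\alpha)=\tilde O(M^{-1/3-\gamma/2})$. ∎

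### 5.4 Relating the clock to Brownian motion

For a two-sided Brownian motion $B$, let $\Gamma$ be the greatest convex minorant of $G(y)=y^2-B(y)$. Define

$$v(y)=\tfrac12\Gamma'(y)-y,\qquad R(y)=G(y)-\Gamma(y),\qquad B[a]=\frac{B(a)-B(-a)}{2a}.$$

**Lemma 5 (Brownian identities).** *The variable $v(0)$ has Chernoff's distribution. The variable $R(0)$ has all moments, and $\mathbb ER(0)=2\xi$. As $a\downarrow0$, we have $\mathbb E[v(0)B[a]]\to-4\xi$.*

The law of $v(0)$ and the mean of $R(0)$ also appear in [13, Remark 2.7]. Appendix A.4 derives the whole lemma from (1).

**Theorem 5 (Local Brownian limit).** *Under $\mathbb P^*$, on an extended probability space, there are independent Brownian motions $B_1,B_2$, independent of $e$, and a variable $\hat A$ with the following properties. Given $e$, the variable $\hat A$ is Gaussian with variance $\alpha^2$, and*

$$\frac{\hat A}{\alpha^2}=\frac{B_1[w^*/\kappa]-B_2[w^*/\kappa]}{\nu}+\text{a centered Gaussian independent of }(B_1,B_2).$$

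*Let $v_j$ be the value of $v(0)$ for $B_j$. Except with probability $O(M^{-\gamma})$,*

$$x_e=\hat x:=\mathbf 1[m>\kappa(v_2-v_1)]\qquad\text{and}\qquad|A-\hat A|=\tilde O(M^{1/3-1/60}).$$

*Likewise, under $\mathbb P$ and for $t$ uniform in the bulk, there is a coupling in which $|S(t)/\nu-R(0)|\le M^{-\gamma}$ except with probability $O(M^{-\gamma})$.*

The proof is in Appendix A.5.

### 5.5 Combining the pieces: Proof of Theorem 1

In Theorem 4, replace $(x_e,A)$ by $(\hat x,\hat A)$. By Theorem 5, this costs

$$\tilde O\big(M^{-\gamma}/\alpha+M^{1/3-1/60}/\alpha^2\big)=\tilde O(M^{-1/3-\gamma/2}).$$

Multiplied by $N^*$, this error is $o(N\Delta)$.

By (1), w.h.p. $\kappa|v_2-v_1|\le\delta$, and then $\int_{-\delta}^\delta(\hat x-x_e^0)\,dm=-\kappa(v_2-v_1)$. We apply (6) to positive and negative parts. Its factor $1+O(\delta)$ contributes $O(N\delta^2/\alpha)=o(N\Delta)$. Therefore

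$$\mathbb E\sum_if(x_i)=\Big(\int f\Big)\frac{N\beta\kappa}{\nu}\,\mathbb E\Big[(v_2-v_1)\big(B_1[w^*/\kappa]-B_2[w^*/\kappa]\big)\Big]+o(N\Delta).$$

Since $w^*/\kappa\to0$, Lemma 5 shows that the expectation tends to $8\xi$. Also $\beta\kappa/\nu=1/(M\kappa)=\Delta$. This proves the general formula.

The choice $f(x)=\mathbf 1[0<x<1]$ counts the fractional decisions. The choice $f(x)=x\,\mathbf 1[x<1]$ gives $\text{FOO-U}-\text{FOO-L}$. ∎

## 6 Locating OPT and the Practical Bound

This section proves the three parts of Theorem 2. For any nondecreasing clock $\tilde u$, define the dual objective

$$\mathcal D(\tilde u)=\sum_i\min\Big\{1,\frac{\tilde u(\ell_i)-\tilde u(t_i)}{\tau_i}\Big\}-\frac C\theta\big(\tilde u(T)-\tilde u(0)\big).$$

For $\tilde u(t)=t$, its value is $\mathcal D_0=\sum_i(1-x_i^0)+\theta^{-1}\int_0^TZ$. By (4) and the choice of $\theta$, we have $\mathbb E\mathcal D_0=\mu N+O(M)$.

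### 6.1 FOO-L pays for idle space and for changed decisions

Write $1=s_iL_i/\theta+s_i(\tau_i-L_i)/\theta$, multiply by $x_i^0-x_i$, and sum over $i$. Since $-Y=Z+S$, we obtain

$$\text{FOO-L}=\mathcal D_0+\frac1\theta\int_0^TS+\frac1\theta\sum_is_i\,|x_i-x_i^0|\,|\tau_i-L_i| .$$

In the bulk, $S/\nu=\tilde O(1)$ by Theorem 3, and marginal intervals have $|m|/\kappa=\tilde O(1)$. So the exceptional events of Theorem 5 are negligible.

By Lemma 5, the integral of $S$ has mean $(2\xi+o(1))\nu T$. By (6), the last sum has mean

$$(1+o(1))\,N\beta\kappa^2\,\tfrac12\mathbb E(v_2-v_1)^2=(\xi+o(1))\nu T .$$

Since $\nu T/\theta=2\chi N\Delta$, part 1 follows. ∎

### 6.2 OPT lies at the bottom of FOO's bracket

Round each $x_i$ to $1$ independently with probability $x_i$. Discard all intervals that do not lie inside the bulk. Cut the bulk into $O(T)$ windows of length at most $\tau_-/4$.

Let $\Omega_j$ count the fractional intervals that meet window $j$. The change in load at a time in this window is a difference of two partial sums of independent centered terms. One sum is ordered by start time and the other by end time. By Doob's inequality, the maximum overload in the window has conditional mean $O(\sqrt{\Omega_j})$.

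Remove this overload by discarding cached intervals that cover the whole window. Each frees at least $s_{\min}$. There are enough of them w.h.p.: the overload is $O(M\delta)$, whereas $\Theta(M)$ intervals shorter than $\tau_-/2$ cover the window, and all have $x_i=1$. Any such interval that was already discarded counts toward the repair.

Each fractional interval meets $O(1)$ windows. By Cauchy–Schwarz and Theorem 1, the expected number of additional misses is

$$O\big(M\log^2M+\sqrt{T\cdot N\Delta}\big)=O(NM^{-5/6}).$$

The result is a feasible integer solution, which proves part 2. ∎

### 6.3 PFOO-L has no term of order $M^{-2/3}$

PFOO-L is within one miss of a fractional knapsack optimum. By duality,

$$\text{PFOO-L}=\max_{\lambda\ge0}\mathcal D(u_\lambda)+O(1),\qquad u_\lambda(t)=\lambda\,n(t)/M .$$

Expanding each minimum in $\mathcal D$ gives

$$\mathcal D(u_\lambda)=\mathcal D_0+\frac1\theta\int_0^TZ\,d(u_\lambda-t)-P_\lambda. \tag{8}$$

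Here $P_\lambda\ge0$ is the sum of $|u_\lambda(\ell_i)-u_\lambda(t_i)-\tau_i|/\tau_i$ over the intervals whose threshold lies between $L_i$ and $u_\lambda(\ell_i)-u_\lambda(t_i)$. The following estimates hold w.h.p.

The function $u_1(t)-t$ oscillates by $\tilde O(M^{-1/2})$ on windows of bounded length. Freeze $Z$ on cells of length $M^{-1/2}$. By Lemma 1, this changes $Z$ by $\tilde O(M^{1/4})$. The frozen function has supremum and variation $\tilde O(M^{3/4})$ on each unit window. Summation by parts on each unit window gives

$$\int Z\,d(u_1-t)=\tilde O(M^{1/4}T),$$

where the two ends of the trace contribute only $O(M)$. Since $\delta\int|Z|=\tilde O(M^{1/6}T)$, the same bound holds for the integral in (8) whenever $|\lambda-1|\le\delta$.

By Lemma 1, $P_1=\tilde O(M\delta T\cdot M^{-1/2})=\tilde O(M^{1/6}T)$. On the other hand, (4) and (5) give $\Theta(M\delta T)$ intervals whose threshold lies between $L$ and $(1+\delta/2)L$, and as many with threshold between $(1-\delta/2)L$ and $L$. Hence $P_{1\pm\delta}\gtrsim M\delta^2T\ge M^{1/3}T$.

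By concavity in $\lambda$, the maximum is attained at some $|\lambda-1|\le\delta$. So $\text{PFOO-L}=\mathcal D_0+\tilde O(M^{1/4}T)$, which proves part 3. ∎

### 6.4 Summary

Theorems 1 and 2 give

$$\frac{\mathbb E[\text{OPT}-\text{PFOO-L}]}{\mathbb E[\text{FOO-U}-\text{OPT}]}=\frac32\chi+o(1),\qquad\chi=\frac{\langle s^2re^{-r\tau}(1-e^{-r\tau})\rangle}{\langle s^2re^{-r\tau}\,r\tau\rangle}.$$

Since $1-e^{-y}<\min(y,1)$ for $y>0$, we have $\chi<\min\{1,1/(r_{\min}\tau_-)\}$. The ratio is therefore at most $3/2+o(1)$.

As $\rho\to\mathbb Es$, the threshold $\theta$ tends to infinity uniformly in $M$, because half of the objects have rate at most $2$. For every $\rho$ close enough to $\mathbb Es$, PFOO-L is thus asymptotically closer to OPT than FOO-U is.

## 7 Conclusion and future work

We asked how often FOO splits an object and what this says about OPT. Under our assumptions, it does so on an expected fraction $(8\xi+o(1))\Delta$ of the requests, and the cached fraction is asymptotically uniform. Almost all of FOO's gap comes from discarding these fractions. FOO-L is therefore a better estimate of OPT than the midpoint of the two bounds.

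Our assumptions are narrower than those of [1]. They exclude Zipf exponent one, sizes arbitrarily close to zero, and traces of expected length below $M^2$. Our proof also does not cover equal sizes, since it needs a size density to average the clock over the far endpoints of intervals. The second-order constant of Belady's policy is not determined here.

## Appendix A: Proofs

### A.1 Proof of Theorem 3

We first show that the clock's oscillation is bounded, then that it is small, and finally that it can be halved repeatedly. All counting estimates below hold w.h.p. and uniformly in time, by (5) and a union bound over a grid.

**Step 1: The clock grows at a bounded rate.** Since $r_k\ge r_{\min}$ and $\rho<\mathbb Es$, there is a constant $D_0$ with the following property. In every window of length $D_0$, the objects requested in both halves have total size above $C$. If $u$ grew by less than $\tau_-$ over such a window, all these objects would be cached at its midpoint. So $u$ grows by more than $\tau_+$ over every window of a suitable constant length $D\ge\max(1,2\tau_+)$. This proves the first claim of the theorem.

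Next take a window of constant length $d<\rho/(2s_{\max})$. It contains at most $2Md$ requests. If $u$ grew by more than $\tau_+$ across it, only objects requested in the window could be cached during it. The cache would never be full there, contradicting (3).

Write $\operatorname{osc}(F;t)$ for the oscillation of $F$ on $[t-D,t+D]$. We have shown that $\operatorname{osc}(\varphi;t)\lesssim1$.

**Step 2: The oscillation is small.** Give interval $i$ the *energy*

$$s_i(x_i^0-x_i)\big(\varphi(\ell_i)-\varphi(t_i)\big),$$

which is nonnegative by (3). Since $S\,du=0$ and $S\ge0$, Lemma 1 gives

$$\int_a^{a'}Y\,d\varphi=\int_a^{a'}S\,dt-\int_a^{a'}Z\,d\varphi\ge-o(M)(a'-a+1).$$

Expand $Y$ as a sum over intervals. At most $M$ intervals cross each endpoint, and only those shorter than $D$ contribute. So the intervals inside $[a,a']$ have total energy at most

$$O(M)\big(\operatorname{osc}(\varphi;a)+\operatorname{osc}(\varphi;a')\big)+o(M)(a'-a+1). \tag{9}$$

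Conversely, fix $\varepsilon>0$ and suppose that $\operatorname{osc}(\varphi;t)\ge\varepsilon$. We claim that the intervals inside $[t-3D,t+3D]$ have energy at least $c(\varepsilon)M$, where $c(\varepsilon)>0$.

The density $p$ is bounded below on some interval of constant length. Any two points of $[t-D,t+D]$ can be joined within $[t-2D,t+2D]$ by $O(1)$ forward and backward steps, with lengths in the middle half of that interval. So some step $a<a'$ has $|\varphi(a')-\varphi(a)|\ge4\varepsilon'$, for a small $\varepsilon'\asymp\varepsilon$.

Suppose this difference is positive. Since $u$ is monotone, $\varphi$ increases by at least $2\varepsilon'$ over every interval that starts in $[a-\varepsilon',a]$ and ends in $[a',a'+\varepsilon']$. By (4), there are $\Omega(M\varepsilon'^3)$ such intervals with $L<\tau<L+2\varepsilon'$. Each has energy $\Omega(\varepsilon')$. If the difference is negative, use starts in $[a,a+\varepsilon']$, ends in $[a'-\varepsilon',a']$, and $L-2\varepsilon'<\tau<L$. This proves the claim.

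By (9) and Step 1, a window of any fixed length has energy $O(M)$ for large $M$, with a constant independent of the length. By the claim, for each $\varepsilon_1>0$, every sufficiently long window contains a point with oscillation below $\varepsilon_1$. Choose such points $a<t-3D$ and $a'>t+3D$ at bounded distance from $t$. For small $\varepsilon_1$, the bound (9) is below $c(\varepsilon)M$. Hence $\operatorname{osc}(\varphi;t)<\varepsilon$ for all $t$ beyond a constant distance, depending on $\varepsilon$, from $0$ and $T$.

**Step 3: Linearization.** Let $b(L)=g(L)p(L)\theta/L$. This function has bounded variation, is supported in $[\tau_-,\tau_+]$, and has integral $\beta$. Define

$$KF(t)=\frac1{2\beta}\int b(|y|)F(t+y)\,dy,\qquad JF(t)=\iint_{a<t<a'}b(a'-a)\big(F(a')-F(a)\big)\,da\,da' .$$

Then $(JF)'=2\beta(KF-F)$. Because $b$ has bounded variation, $KF$ is locally Lipschitz, with a constant of the order of the local oscillation of $F$.

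Put $\psi=\varphi-K\varphi$ and $Q=Y+MJ\varphi$. Then $S=MJ\varphi-Z-Q$, and so

$$S(a')-S(a)=-2M\beta\int_a^{a'}\psi-\big(Z(a')-Z(a)\big)-\big(Q(a')-Q(a)\big). \tag{10}$$

**Lemma 6 (Linearization error).** *There is a constant $\omega_0>0$ such that the following holds w.h.p. Let $\omega\in[\delta,\omega_0]$, let $h\in[M^{-2/5},\omega]$ be a power of two, and put*

$$q=1/h+\log^2M,\qquad\mathcal E(w)=Mw(\omega^2+h)+\sqrt{Mw\omega q}+q .$$

*Suppose $\varphi$ oscillates by at most $\omega$ on $[t-3D,t+3D]\subset[0,T]$. Then $|Q(t)|\lesssim\mathcal E(1)$. For $w\in[\omega,1]$, the absolute increments of $Q$ over the cells of $h\mathbb Z$ that meet $[t-w,t+w]$ sum to $O(\mathcal E(w))$. Within each such cell, $Q$ oscillates by $O(M\omega h)$.*

*Proof.* The last claim follows from Lemma 1 and $|(J\varphi)'|\lesssim\omega$.

Shift $u$ by a constant so that $\varphi$ vanishes at a grid point next to $t$. On the cell $(jh,(j+1)h]$, define

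$$\varphi^-=h\lfloor u(jh)/h\rfloor-(j+1)h,\qquad\varphi^+=h\lfloor u((j+1)h)/h\rfloor-(j-1)h .$$

Then $\varphi^-\le\varphi\le\varphi^+$ and $|\varphi^\pm|\lesssim\omega$. By telescoping, $\varphi^+-\varphi^-$ has integral $O(hw)$ over any window of length $w\ge\omega$. Since $u$ is monotone, there are only $e^{O(1/h)}$ possible pairs $\varphi^\pm$ on the range in question.

Assign a sign to each cell that meets $[t-w,t+w]$, and let $\zeta$ be the resulting step function, zero elsewhere. The signed sum of the increments of $Y$ is

$$\sum_is_i(x_i-x_i^0)\big(\zeta(t_i)-\zeta(\ell_i)\big). \tag{11}$$

Only intervals shorter than $D$ contribute. For these, (3) gives

$$\mathbf 1[L_i+\varphi^+(\ell_i)-\varphi^-(t_i)<\tau_i]\le x_i\le\mathbf 1[L_i+\varphi^-(\ell_i)-\varphi^+(t_i)\le\tau_i].$$

Bound (11) from above by substituting the appropriate indicator in each term. For fixed $\zeta$ and $\varphi^\pm$, the result is a sum of independent contributions of the objects. It involves only intervals with $|L-\tau|\lesssim\omega$, which are longer than $\tau_-/2$ when $\omega_0$ is small. So the contributions are bounded, and (5) applies with $P\lesssim Mw\omega$.

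Take a union bound over $\zeta$, $\varphi^\pm$, grid points, and dyadic values of the parameters. The deviation from the mean is then $O(\sqrt{Mw\omega q}+q)$ in all cases.

To compute the mean, note that for $|d|\lesssim\omega$,

$$g(L)\int\frac\theta\tau\,p(\tau)\big(\mathbf 1[L+d<\tau]-\mathbf 1[L<\tau]\big)\,d\tau=-d\,b(L)+\text{error}.$$

Since $p$ has bounded variation, the supremum of the absolute error over $d$ has integral $O(\omega^2)$ in $L$. This contributes $O(Mw\omega^2)$ to the mean. Replacing $\varphi^\pm$ by $\varphi$ in the main term costs $O(Mwh)$. What remains is

$$-M\iint b(a'-a)\big(\varphi(a')-\varphi(a)\big)\big(\zeta(a)-\zeta(a')\big)\,da\,da',$$

which is the signed sum of the increments of $-MJ\varphi$. Maximizing over the signs proves the bound on the increments of $Q$.

The same argument with weights $\pm\mathbf 1[t_i\le t<\ell_i]$ bounds $|Q(t)|$ at grid points. The bound within cells extends this to all $t$. ∎

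**Lemma 7 (Rigidity).** *There is a constant $H$ such that every locally bounded measurable $F$ satisfies*

$$\operatorname{osc}(F;t)\le\frac14\sup_{|a-t|\le H}\operatorname{osc}(F;a)+H\sup_{|a-t|\le H}\big(|F-KF|+|JF|\big)(a).$$

*Proof.* Otherwise take counterexamples $F_n$ at $t=0$, with kernels $b_n$ and $H_n\to\infty$. Normalize them so that $F_n(0)=0$ and the first supremum is $1$. The second supremum is then at most $1/H_n$, and $\operatorname{osc}(F_n;0)>1/4$.

The functions $K_nF_n$ are uniformly Lipschitz. Along a subsequence, $F_n$ converges locally uniformly to a nonconstant Lipschitz function $F$, and $b_n$ converges in $L^1$ by Helly's theorem. The limits satisfy $F=KF$ and $JF=0$.

By the Choquet–Deny theorem [17], a bounded continuous function that is fixed by convolution with a probability density is constant. Apply this to $F(\cdot+y)-F$ for every $y$. It follows that $F$ is affine. Then $JF$ equals its slope times $\int L^2b(L)\,dL$, so $F$ is constant, a contradiction. ∎

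**Step 4: Halving the oscillation.** Fix a small $\varepsilon$. Suppose $\operatorname{osc}(\varphi;a)\le\omega$ for all $|a-t|\le H+4D$, where $\delta\le\omega\le\varepsilon$. Apply Lemma 6 with $3\omega$ in place of $\omega$ and with $h\asymp\varepsilon\omega$. Since $M\omega^3\ge\log^3M$, Lemma 1 and (10) give

$$S(a')-S(a)=-2M\beta\int_a^{a'}\psi+O(\varepsilon M\omega^2) \tag{12}$$

whenever $|a-t|\le H+D$ and $|a'-a|\le3\omega$.

The clock jumps in every window of length $2\omega$, and $|\psi|\le\omega$. Hence (3) and (12) give $S\lesssim M\omega^2$. It follows that $M|J\varphi|=|S+Z+Q|\lesssim\varepsilon M\omega$.

The function $\psi$ jumps only upward, and between jumps it has slope in $[-2,-1/2]$. Suppose $\psi=y>0$ just after a jump at $a$. Then $\psi\ge y/2$ on $[a,a+y/4]$, and (12) gives

$$0\le S(a+y/4)\le-M\beta y^2/4+O(\varepsilon M\omega^2).$$

So $y\lesssim\sqrt\varepsilon\,\omega$. Looking backward from a jump bounds the negative values of $\psi$ in the same way. Thus $|\psi|\lesssim\sqrt\varepsilon\,\omega$ within distance $H$ of $t$.

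For small $\varepsilon$, Lemma 7 now yields $\operatorname{osc}(\varphi;t)\le\omega/2$. Start from Step 2 and repeat this $O(\log M)$ times. We obtain $\operatorname{osc}(\varphi;t)\le\delta$ and $S(t)\lesssim M\delta^2$ beyond distance $O(\log M)$ from the two ends. ∎

### A.2 Proof of Lemma 3

Let $y_0=M^{-1/3}/\log^5M$ and $a_w=\sqrt{Mw}\log^2M$. Let $\mathcal N_w(t)$ be the event that, for both signs and all $0\le y\le y_0$,

$$Z(t\pm(w+y))-Z(t\pm w)\le a_w+M\delta y\log M .$$

Put $\mathcal N_w=\mathcal N_w(t)\cup\mathcal N_w(\ell)$. Within $I$, a flexible object changes $Z$ only at its first request. So $\mathcal N_w$ is measurable at both scales.

Suppose $S(t_1)=0$ for some $t_1\in W_1$. By Theorem 3 and Lemma 1, every $t_2$ with $|t_2-t_1|\le1$ satisfies

$$Z(t_2)-Z(t_1)\le|Y(t_2)-Y(t_1)|\lesssim M\delta|t_2-t_1|+\log^2M .$$

Also $|Z(t_1)-Z(t\pm w)|+M\delta w\lesssim\sqrt{Mw}\log M$. Hence $\mathcal N_w(t)$ occurs. The same argument applies at $\ell$.

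It remains to bound the probability of $\mathcal N_w(t)$. The object of $e$ contributes $O(1)$ to $Z$. Any other object's contribution stays at zero for at least $\tau_-$ at a time, so it jumps at most twice in $[t-2y_0,t+2y_0]$. Its up-jumps and down-jumps each have intensity $\iota=re^{-r\tau}(1-e^{-r\tau})$. Pairs of jumps in this range have density at most $(re^{-r\tau})^2\lesssim\iota$. So single jumps of either sign have intensity $\iota(1-O(y_0))$.

Condition on all sizes, on the objects with two jumps, and on the owners and times of the single jumps. The signs of the single jumps are then independent, with bias $O(y_0)$. By (5), the following hold w.h.p. on each side of $W_1$:

- The $n$-th single jump occurs within distance $O((n+\log^2M)/M)$, for all $n$ up to some $n_0\asymp My_0$, and the first $n_0$ occur within distance $y_0$.
- Objects with two jumps contribute $O(My_0y+\log^2M)$ within distance $y$.

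So $\mathcal N_w(t)$ forces two independent random walks to stay below a level $a=O(a_w)$ for $n_0$ steps. Their steps are independent and bounded by a constant $c$. Each step has variance $\Omega(1)$ and mean $O(\delta\log M)=o(n_0^{-1/2})$. Also $a\le\sqrt{n_0}$.

Stop such a walk $\Xi$ when it leaves $(-\sqrt{n_0},a)$, or after $n_0$ steps. The quantity $(a+c-\Xi)(\Xi+\sqrt{n_0}+c)$ stays nonnegative and drops by $\Omega(1)$ per step in expectation. The expected stopping time is therefore $O(a\sqrt{n_0})$. So the walk lasts $n_0$ steps with probability $O(a/\sqrt{n_0})$. Its mean at the stopping time is $O(a)$ in absolute value, so it exits at the bottom with probability $O(a/\sqrt{n_0})$ as well.

Multiplying the bounds for the two sides gives $O(a_w^2/n_0)=\tilde O(wM^{1/3})$. ∎

### A.3 Proof of Lemma 4

Let $n\asymp\alpha^2$ be the number of flexible objects, and let $a^2=\frac14\sum_js_j^2$ be the conditional variance of $A$. Flexibility does not depend on sizes, so these sizes are i.i.d. The conditional characteristic function of $A$ is $\prod_j\cos(s_jy/2)$.

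For $|y|\le1/s_{\max}$, this product differs from $e^{-a^2y^2/2}$ by $O(ny^4e^{-\Omega(ny^2)})$. For $|y|\ge1/s_{\max}$, we have $\mathbb E|\cos(sy/2)|\le1-\Omega(1)$, because $s$ has a density. By Hoeffding's inequality and a net, w.h.p. the product is $e^{-\Omega(n)}$ in absolute value for all $1/s_{\max}\le|y|\le n$.

Esseen's smoothing inequality [18] bounds the distance between the two distribution functions by a constant times $1/(an)$ plus the integral over $[-n,n]$ of the difference of the characteristic functions divided by $|y|$. So the conditional distribution function of $A$ is uniformly within $O(1/n)$ of that of $N(0,a^2)$.

Let $\phi_a$ be the density of $N(0,a^2)$. It satisfies $|\phi_a'|\lesssim1/n$. By (7) and integration by parts,

$$\mathbb E^*[f(x^{(w)})\mid\mathcal F_w]=s\,\phi_a(z^*)\int f+O(1/n).$$

Next, $x^{(w)}=s^{-1}\int_{z^*-s}^{z^*}\mathbf 1[A<y]\,dy$, and $\int_{-\infty}^yz\,\phi_a(z)\,dz=-a^2\phi_a(y)$. Truncate at $|A|\le a\log M$ and integrate by parts again. This gives

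$$\mathbb E^*[x^{(w)}A\mid\mathcal F_w]=-a^2\phi_a(z^*)+O(1).$$

Finally, w.h.p. $a^2/\alpha^2=1+\tilde O(1/\alpha)$, and $\phi_a\lesssim1/\alpha$. Combining the two formulas proves the lemma. ∎

### A.4 Proof of Lemma 5

Shifting the origin changes $G$ only by an affine function. So $v$, $R$ and the increments of $B$ are jointly stationary. From the definitions,

$$dB=-dR-2v\,dy. \tag{13}$$

The point $V$ minimizes $G$, so $R(V)=0$. For fixed $y$, almost surely $y<V$ if and only if $v(y)<-y$. By stationarity and symmetry, $v(0)$ has the law of $V$. Integrating (13) from $0$ to $V$ gives

$$B(V)=R(0)-2\int_0^Vv .$$

Between $0$ and $V$ we have $|v|\le|v(0)|+|V|$, so $R(0)$ has all moments. By stationarity,

$$\mathbb E\int_0^Vv=\int_0^\infty\Big(\mathbb E[v(0);\,v(0)<-y]-\mathbb E[v(0);\,v(0)>y]\Big)dy=-\xi .$$

By (1), $\mathbb EB(V)=4\xi$. Hence $\mathbb ER(0)=2\xi$.

For the last claim, (13) and stationarity give

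$$-\mathbb E[v(0)B[a]]=\frac1a\int_{-a}^a\mathbb E[v(0)v(y)]\,dy+\mathbb ER(0)-\frac{\mathbb E\big[R(0)(\Gamma'(a)-\Gamma'(-a))\big]}{4a}.$$

The first term tends to $2\xi$. The product in the last term vanishes unless $R$ has a zero in $[-a,a]$. In that case, (13) gives

$$R(0)\le\max_{|y|\le a}|B(y)|+2\int_{-a}^a|v| .$$

The right side exceeds $a^{1/3}$ with probability smaller than any power of $a$. Since $\mathbb E[\Gamma'(a)-\Gamma'(-a)]=4a$, the last term is $O(a^{1/3})$. The limit is therefore $4\xi$. ∎

### A.5 Proof of Theorem 5

**Step 1: The far endpoints average out.** Apply Lemma 6 with $\omega=3\delta$ and $h\asymp M^{-2/5}$. Then $\mathcal E(1)\lesssim Mh$. By Theorem 3 and Lemma 1, $|J\varphi|=|S+Z+Q|/M\lesssim h$.

Let $F=K\varphi$. Since $J$ and $K$ commute, $JF=KJ\varphi=O(h)$. Also $F-KF=-K((J\varphi)')/2\beta$, which is $O(h)$ by integration by parts against $b$. Iterating Lemma 7 $O(\log M)$ times gives $\operatorname{osc}(K\varphi;t)\lesssim h$ in the bulk. Hence, w.h.p.,

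$$u(\ell)-u(t)=L+\psi(\ell)-\psi(t)+O(h). \tag{14}$$

**Step 2: The error $Q$ is usually negligible.** By Lemma 6, the increments of $Q$ over cells have total absolute value $O(Mh)$ per unit time. Averaged over cells, the oscillation of $Q$ within distance $3\delta$ of a cell is therefore $O(Mh\delta)=\tilde O(\nu M^{-1/15})$. By Markov's inequality, it is at most $\nu M^{-1/30}$ for all but a fraction $\tilde O(M^{-1/30})$ of the cells.

Each cell contains $O(M\delta h)$ endpoints of marginal intervals. So this bound holds at both $t$ and $\ell$, except with $\mathbb P^*$-probability $\tilde O(M^{-1/30})$.

**Step 3: Gaussian coupling.** Condition on $e$ and ignore its object, which changes $Z$ by $O(1)$. For any other object, pairs of distinct jumps have density at most $2r^2e^{-r\tau_-}\lesssim1$. Write $Z(E)$ for the increment of $Z$ over a time range $E$. If $E$ and $E'$ each lie within $3\delta$ of $t$ or of $\ell$, then

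$$\operatorname{Cov}(Z(E),Z(E'))=M\sigma^2|E\cap E'|+O(M\delta^2).$$

A flexible object's first request in $I$ is uniform in its window, and its jumps outside $I$ are independent of its sign. Hence

$$\operatorname{Cov}(A,Z(E))=\alpha^2\,\frac{|E\cap W_1|-|E\cap W_2|}{2w^*}.$$

Apart from the error $O(M\delta^2)$, these are the covariances of $\nu B_1((\cdot-t)/\kappa)$, $\nu B_2((\cdot-\ell)/\kappa)$ and $\hat A$. The variable $\hat A$ exists because $\alpha^2\le w^*M\sigma^2$ when $c_0$ is small.

Cut the two neighborhoods into cells of length about $\kappa M^{-1/30}$. Collect the increments of $Z/\nu$ over these cells, together with $A/\nu$, in a vector of dimension $d=\tilde O(M^{1/30})$. This vector is a sum of independent centered vectors, one per object. Their third absolute moments add up to $m_3=O(\delta)$.

Yurinskii's theorem [19] couples such a sum to a Gaussian vector with the same covariance. Their distance exceeds $3\eta$ with probability $O(\Theta(1+|\log\Theta|/d))$, where $\Theta=m_3d/\eta^3$. For $\eta=M^{-1/15}$, this probability is $\tilde O(M^{-1/10})$.

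By the Powers–Størmer inequality [20], two centered Gaussian vectors can be coupled with mean squared distance at most the trace norm of the difference of their covariances. Here that norm is $O(d^2M\delta^2/\nu^2)=\tilde O(M^{-4/15})$.

Sum the increments, and use Lemma 1 and the Brownian modulus of continuity within cells. Except with probability $\tilde O(M^{-1/10})$, we obtain

$$\sup_{|y|\le3\delta/\kappa}\Big|\frac{Z(t+\kappa y)-Z(t)}\nu-B_1(y)\Big|=\tilde O(M^{-1/60}).$$

The same bound holds at $\ell$ with $B_2$, and for $|A-\hat A|/\nu$. The law of $(B_1,B_2)$ does not depend on $e$.

**Step 4: Identifying the clock.** Let $\Lambda=\delta/\kappa\asymp\log M$, and let $G$ and $\Gamma$ belong to $B_1$. Define

$$U(y)=\frac1\nu\Big(2M\beta\int_0^{\kappa y}\big(u(t+z)-t-K\varphi(t)\big)\,dz-S(t)\Big).$$

This function is convex and piecewise linear, with $U(0)=-S(t)/\nu$ and $U'(0+)=2\psi(t)/\kappa$. The function $K\varphi$ is $O(\delta)$-Lipschitz. So, outside the exceptional events of Steps 2 and 3, (10) gives

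$$S(t+\kappa y)/\nu=G(y)-U(y)+O(\varepsilon)\quad\text{for }|y|\le3\Lambda,\qquad\text{where }\varepsilon=\tilde O(M^{-1/60}).$$

Thus $U\le G+O(\varepsilon)$, with equality up to $O(\varepsilon)$ at every kink of $U$. By Theorem 3, $U$ has kinks in both $[-3\Lambda,-\Lambda]$ and $[\Lambda,3\Lambda]$. By (1) and stationarity, w.h.p. $\Gamma$ touches $G$ in both ranges.

Interpolating between the kinks of $U$ gives $U\ge\Gamma-O(\varepsilon)$ on $[-1,1]$. Interpolating between the contact points of $\Gamma$ gives the reverse inequality. In particular, $S(t)/\nu=R(0)+O(\varepsilon)$. For a uniform time $t$, the same steps with a single Brownian motion prove the last claim of the theorem.

By convexity, for $0<a\le1$,

$$|U'(0+)-\Gamma'(0)|\le O(\varepsilon/a)+\Gamma'(a)-\Gamma'(-a).$$

Take $a=M^{-1/120}$. The difference $\Gamma'(a)-\Gamma'(-a)$ has mean $4a$. By Markov's inequality, $|\psi(t)/\kappa-v_1|\le M^{-\gamma}$ except with probability $O(M^{-\gamma})$. The same holds for $\psi(\ell)$ and $v_2$.

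On these events, (3) and (14) give $x_e=\hat x$ unless $|m-\kappa(v_2-v_1)|\lesssim\kappa M^{-\gamma}$. The margin $m$ is independent of $(v_1,v_2)$ and has density $O(1/\delta)$ under $\mathbb P^*$. So this last event also has probability $O(M^{-\gamma})$. ∎
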